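\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand\R{\mathbb R}
\newcommand\E{\mathrm{E}}
\newcommand\Prob{\mathrm{P}}
\newcommand\diag{\mathrm{diag}}
\newcommand\Var{\mathrm{Var}}
\newcommand\tr{\mathrm{tr}}
\newcommand\eff{\mathrm{eff}}

\title{Efficiency of $R$-optimal designs for the smallest rectangular confidence regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An $R$-optimal design minimizes the volume of the Bonferroni confidence rectangle for $v$ parameters, and so ignores all correlations. We ask how efficient such a design is for the smallest rectangle with the required coverage. A direct comparison of the two rectangles guarantees an efficiency of order $1/\log v$. We prove that, for approximate designs in any linear model, this guarantee can be replaced by its square root. We also determine the worst case asymptotically: for known variance, it is $(8+o(1))z_{\alpha/2}/\sqrt{2\log v}$, and it occurs in comparisons with a noisy control. In the standard block model for treatment-control comparisons, the loss is much smaller. There, the $A$- and $R$-optimal approximate design is never optimal for the smallest rectangle, but the infimum of its efficiency over all numbers of treatments and all confidence levels is $0.9175\ldots$. For known variance and confidence levels of at least $95\%$, its efficiency exceeds $0.99$.
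\end{abstract}

\section{Introduction}

Suppose that $v\geq 2$ test treatments are to be compared with a control in $d$ blocks, and that the results will be reported as simultaneous confidence intervals. The responses follow the model
\begin{equation}\label{eModel}
Y_j=\mu+\tau_{i(j)}+\theta_{k(j)}+\varepsilon_j,\quad j=1,\ldots,n,
\end{equation}
with the control effect $\tau_0$, the test treatment effects $\tau_1,\ldots,\tau_v$, the block effects $\theta_1,\ldots,\theta_d$, and independent normal errors with mean zero and variance $\sigma^2$. The intervals for $\tau_1-\tau_0,\ldots,\tau_v-\tau_0$ form a rectangle in $\R^v$, which a good design should make small.

The $R$-optimality criterion of \cite{Dette} measures the volume of this rectangle when the intervals are calibrated by the Bonferroni inequality. It reduces to the product of the variances of the estimators. \cite{Rosa} proved that in \eqref{eModel} the $A$-optimal approximate designs, as well as the $A$-optimal exact designs of \cite{MajumdarNotz}, are $R$-optimal. On this basis, he recommended them for experiments aimed at rectangular regions. However, the Bonferroni rectangle is larger than necessary, by a factor that depends on the correlations and hence on the design. It is therefore natural to ask how much can be lost by choosing the \emph{design} with the Bonferroni inequality when the \emph{analysis} uses the smallest valid rectangle.

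Earlier work on designs for the multivariate $t$ intervals of \cite{Dunnett} concerns the coverage probability of intervals of a common width. \cite{BechhoferNocturne} and \cite{BechhoferTamhane83} computed optimal allocations for known variance and equally replicated test treatments; these approach the $A$-optimal allocation as the confidence level tends to one. \cite{BechhoferTamhane} and \cite{Majumdar} worked within the class of balanced treatment incomplete block (BTIB) designs, and \cite{BortnickEA} studied the efficiency of block designs with two test treatments. Efficiency bounds that hold in every linear model are available between Kiefer's eigenvalue criteria, see \cite{GalilKiefer} and \cite{Harman}. Like those bounds, ours start from an equivalence theorem. For $R$-optimality and the smallest rectangle, we know of no general bound other than the immediate one, \eqref{eTrivial} below, which is of order $1/\log v$.
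\bigskip

In this paper, we first answer the question for arbitrary linear models. Theorem~\ref{tRoot} shows that the efficiency of an $R$-optimal approximate design is always at least the square root of the immediate bound. Theorem~\ref{tWorst} shows that the resulting order $1/\sqrt{\log v}$ is the true worst case, and gives the sharp constant. We then return to model \eqref{eModel}, where Theorem~\ref{tBlock} provides the best possible bound that is free of the confidence level, and Theorem~\ref{tExact} provides a counterpart for exact designs.

Theorems~\ref{tRoot}, \ref{tBlock} and~\ref{tExact} use the logarithmic Brunn--Minkowski inequality, recently proved in the preprint \cite{OpenAI}. Theorem~\ref{tWorst} does not depend on it.

\subsection{Experimental designs}

In Section~\ref{sGeneral}, a design $\xi$ enters only through its positive definite $v\times v$ information matrix $N(\xi)$ for the parameters of interest. We write $V(\xi)=N^{-1}(\xi)$; this matrix is proportional to the covariance matrix of the least squares estimator. A class of designs is called \emph{convex} if, for any two members $\xi,\xi'$ and any $t\in[0,1]$, it contains a design whose information matrix is at least $(1-t)N(\xi)+tN(\xi')$ in the Loewner order $\preceq$. The feasible approximate designs of any linear model form a convex class, also under linear constraints on the weights (see \cite{Pukelsheim}, Chapter~3). A design is $R$-optimal if it minimizes $G(V(\xi))$, where
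$$G(V)=\Big(\prod_{i=1}^v V_{ii}\Big)^{1/v}.$$

A block design in model \eqref{eModel} is an array of numbers $\xi(i,k)\geq0$, $0\leq i\leq v$, $1\leq k\leq d$. They count the trials with treatment $i$ in block $k$ if $\xi$ is \emph{exact}, and they are proportions summing to one if $\xi$ is \emph{approximate}. Put $r_i=\sum_k\xi(i,k)$, $s_k=\sum_i\xi(i,k)>0$ and $z_k=(\xi(1,k),\ldots,\xi(v,k))^T$. Then
\begin{equation}\label{eInfMat}
N(\xi)=\diag(r_1,\ldots,r_v)-\sum_{k=1}^d z_kz_k^T/s_k .
\end{equation}
Only feasible designs, for which this matrix is nonsingular, are considered. As in \cite{Rosa}, $D(v,d,q1_d)$ stands for the exact designs with $d$ blocks of size $q$. The symbols $I$ and $J$ denote the $v\times v$ identity matrix and matrix of ones.

\subsection{Rectangular confidence regions}

Fix a confidence level $1-\alpha\in(0,1)$ and the error degrees of freedom $1\leq\nu\leq\infty$. Let $S=\hat\sigma/\sigma$, so that $\nu S^2\sim\chi^2_\nu$, with $S=1$ for known variance ($\nu=\infty$). Throughout, $Z_0,Z_1,\ldots$ are independent standard normal variables with density $\varphi$ and distribution function $\Phi$, and $S$ is independent of all normal variables.

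Let $X\sim N(0,V)$. We call a vector of positive half-widths $a$ \emph{valid} for $V$ if $\Prob(|X_i|\leq a_iS\text{ for all }i)\geq1-\alpha$. The size of the smallest rectangle centered at the estimator, and the efficiency of a design in a given class, are
$$W(V)=\inf_{a\text{ valid}}\Big(\prod_{i=1}^v a_i^2\Big)^{1/v}
\quad\text{and}\quad
\eff(\xi)=\inf_{\xi'}\frac{W(V(\xi'))}{W(V(\xi))}.$$
Since $W(tV)=tW(V)$, the efficiency has the usual meaning of a ratio of numbers of trials, with $\nu$ held fixed. Let $c_k$ be the $(1-\alpha)$-quantile of $\max_{1\leq i\leq k}|Z_i|/S$. For known variance, $c_1=z_{\alpha/2}$.

\begin{lemma}\label{lBasic}
\begin{itemize}
\item[(i)] $W$ is permutationally invariant and nondecreasing in the Loewner order, and $W(DVD)=(\det D)^{2/v}W(V)$ for any positive diagonal $D$.
\item[(ii)] $\max\{c_1^2G(V),\,c_v^2(\det V)^{1/v}\}\leq W(V)\leq c_v^2G(V)$. In particular, $W(I)=c_v^2$.
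\end{itemize}
\end{lemma}

\begin{proof}
By \cite{Anderson}, enlarging the covariance matrix of a centered normal vector cannot increase the probability of a symmetric convex set. This gives the monotonicity, and the rest of (i) is clear.

A valid $a$ satisfies $a_i^2\geq c_1^2V_{ii}$. The choice $a_i^2=c_v^2V_{ii}$ is valid, by the inequality of \cite{Sidak} applied conditionally on $S$. For the remaining bound, let $d_i^2=\Var(X_i\mid X_1,\ldots,X_{i-1})$, so that $\prod_i d_i^2=\det V$, and let $F(t)=2\Phi(t)-1$. Successive conditioning shows that the coverage probability of $a$ is at most $\E\prod_iF(a_iS/d_i)$. The function $t\mapsto F(e^t)$ is log-concave, because $\log|Z_0|$ has a log-concave density. Hence the coverage is at most $\E F(bS)^v$, where $b$ is the geometric mean of the $a_i/d_i$. If $a$ is valid, then $b\geq c_v$.
\end{proof}

It follows that any $R$-optimal design $\xi^*$ satisfies
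\begin{equation}\label{eTrivial}
\eff(\xi^*)\geq c_1^2/c_v^2 .
\end{equation}
Let $L=\sqrt{2\log v}$, and let $\omega$ be the $\alpha$-quantile of $S$. As $v\to\infty$, we have $\max_{1\leq i\leq v}|Z_i|/L\to1$ in probability, and so $c_v\sim L/\omega$. Thus \eqref{eTrivial} is of order $1/\log v$. The ratio $W/G$ does come arbitrarily close to both $c_1^2$ and $c_v^2$, so better constants in Lemma~\ref{lBasic} are not available.

\section{General linear models}\label{sGeneral}

\subsection{A lower bound on the efficiency}

We need the following form of the logarithmic Brunn--Minkowski inequality. It is the main theorem of \cite{OpenAI} applied to intersections of slabs; see Section~2 therein.

\begin{proposition}\label{pLogBM}
If $w_1,\ldots,w_m$ span $\R^p$, then the volume of the set $\{z\in\R^p:|w_l^Tz|\leq e^{t_l},\ 1\leq l\leq m\}$ is a log-concave function of $t\in\R^m$.
\end{proposition}

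The proof of the next lemma varies the widths and the covariance matrix together. For known variance, varying the covariance matrix alone gives the (B)-theorem of \cite{CFM}, and varying the widths alone gives a consequence of Proposition~\ref{pLogBM} due to \cite{Saroglou}. \cite{MilmanEA} proved a joint version with arithmetic means of the sets, whereas volumes require geometric means of the widths. The passage through scale mixtures follows an idea of \cite{EskenazisEA}.

\begin{lemma}\label{lConvex}
\begin{itemize}
\item[(i)] For any $v\times p$ matrix $U$ of rank $v$, the function $y\mapsto\log W(U\diag(e^{y_1},\ldots,e^{y_p})U^T)$ is convex on $\R^p$.
\item[(ii)] The function $N\mapsto\log W(N^{-1})$ is convex.
\item[(iii)] If $V$ is completely symmetric, then $W(V)$ is attained at $a_1=\ldots=a_v$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P(x,y)$ be the coverage probability of the half-widths $e^{x_i}$ under the covariance matrix in (i). A standard normal variable can be generated as a uniform point of $[-R,R]$, where $R^2\sim\chi^2_3$. Given $S$ and independent copies $R_1,\ldots,R_p$ of $R$, the coverage probability is therefore
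$$\frac{\mathrm{vol}\{z\in\R^p:\ |(Uz)_i|\leq e^{x_i}S,\ |z_j|\leq e^{y_j/2}R_j\text{ for all }i,j\}}{\prod_j 2e^{y_j/2}R_j}.$$
By Proposition~\ref{pLogBM}, this is jointly log-concave in $x$, $y$, $\log S$ and the $\log R_j$. The variables $\log R_j$, and $\log S$ if $\nu<\infty$, have log-concave densities. Since marginals of log-concave functions are log-concave (\cite{Prekopa}), so is $P$. Hence the set $\{(x,y):P(x,y)\geq1-\alpha\}$ is convex. Minimizing the linear function $(2/v)\sum_ix_i$ over its sections yields (i). Averaging $x$ over all permutations yields (iii).

For (ii), write $N_0^{-1}=UU^T$ and $N_1^{-1}=U\diag(\mu_j^{-1})U^T$ with a square matrix $U$. Because $1-t+t\mu_j\geq\mu_j^t$, we have $((1-t)N_0+tN_1)^{-1}\preceq U\diag(\mu_j^{-t})U^T$. Now apply (i) and the monotonicity of $W$.
\end{proof}

Any two positive definite matrices $V$ and $V'$ can be diagonalized simultaneously. With them we associate a third matrix $V''$, the \emph{reflection} of $V'$ in $V$:
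\begin{equation}\label{eReflect}
V=UU^T,\quad V'=U\Lambda^2U^T,\quad V''=V(V')^{-1}V=U\Lambda^{-2}U^T,
\end{equation}
where $\Lambda=\diag(\lambda_1,\ldots,\lambda_v)$ and $\lambda_j>0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eCS}
V_{ii}^2\leq V'_{ii}V''_{ii}.
\end{equation}
In this notation, the equivalence theorem of \cite{Dette} states that a design with matrix $V$ is $R$-optimal in a convex class if and only if
\begin{equation}\label{eEquiv}
\frac1v\sum_{i=1}^v\frac{V''_{ii}}{V_{ii}}\leq1
\end{equation}
for the matrix $V'$ of every competing design. Indeed, the derivative of $\log G(((1-t)V^{-1}+t(V')^{-1})^{-1})$ at $t=0$ is one minus the left-hand side of \eqref{eEquiv}. Conversely, \eqref{eEquiv} implies $G(V'')\leq G(V)$, and then \eqref{eCS} implies $G(V')\geq G(V)$.

The idea of the following theorem is that if a competitor had a much smaller rectangle than the $R$-optimal design, its reflection would have a much larger one. This is ruled out by \eqref{eEquiv}, even though the reflection need not correspond to any design.

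\begin{theorem}\label{tRoot}
Let $\xi^*$ be $R$-optimal in a convex class of designs. Let $V=V(\xi^*)$, let $\Gamma$ be the corresponding correlation matrix, and let $c_*^2=W(V)/G(V)$. Then, for all $\alpha$ and $\nu$,
$$\eff(\xi^*)\geq\max\Big\{\frac{c_1^2}{c_*^2},\ \frac{c_*^2}{c_v^2}\Big\}\geq\max\Big\{\frac{c_1}{c_v},\ (\det\Gamma)^{1/v}\Big\}.$$
\end{theorem}

\begin{proof}
Let $V'$ belong to a competing design. On the one hand, $W(V')\geq c_1^2G(V')\geq c_1^2G(V)$, so that $W(V')/W(V)\geq c_1^2/c_*^2$. On the other hand, Lemma~\ref{lConvex}(i) applied to \eqref{eReflect}, followed by Lemma~\ref{lBasic}(ii) and \eqref{eEquiv}, gives
$$W(V)^2\leq W(V')\,W(V'')\leq W(V')\,c_v^2G(V'')\leq W(V')\,c_v^2G(V).$$
Thus $W(V')/W(V)\geq c_*^2/c_v^2$. The larger of the two bounds is at least their geometric mean $c_1/c_v$. Finally, $c_*^2/c_v^2\geq(\det\Gamma)^{1/v}$ by Lemma~\ref{lBasic}(ii).
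\end{proof}

For known variance and $\alpha=0.05$, Theorem~\ref{tRoot} raises the guarantee \eqref{eTrivial} from about $0.49$ to $0.70$ if $v=10$, and from about $0.32$ to $0.56$ if $v=100$.

\subsection{The worst case}

Let $e_v$ be the infimum of $\eff(\xi^*)$ over all convex classes of designs for $v$ parameters and all $R$-optimal designs $\xi^*$ in them. Let $Q_\alpha(t)$ be the $(1-\alpha)$-quantile of $(t|Z_0|+1/t)/S$, and put
$$\kappa(\alpha)=\min_{t>0}Q_\alpha^2(t).$$
The function $Q_\alpha(t)$ is continuous in $(\alpha,t)$ and is at least $\max\{tc_1,1/(t\omega)\}$. Hence the minimum is attained, and $\kappa$ is positive and continuous. For known variance, $\omega=1$ and $\kappa(\alpha)=4z_{\alpha/2}$.

\begin{theorem}\label{tWorst}
For fixed $\alpha$ and $\nu$,
$$\lim_{v\to\infty}\sqrt{2\log v}\;e_v=2\omega^2\kappa(\alpha).$$
In particular, $e_v\sim8z_{\alpha/2}/\sqrt{2\log v}$ for known variance. The limit is attained by a sequence of one-way models for comparisons with a control whose variance is a known multiple of that of the test treatments.
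\end{theorem}

The proof uses the Gaussian concentration inequality (e.g., Theorem~5.6 of \cite{BLM}). If $F$ is an $\ell$-Lipschitz function of a standard normal vector and $t>0$, then
\begin{equation}\label{eConc}
\Prob(\pm(F-\E F)\geq t)\leq e^{-t^2/(2\ell^2)}.
\end{equation}
In particular, $\Prob(F\leq0)\geq p$ implies $\E F\leq\ell\sqrt{2\log(1/p)}$. We apply this to functions of the form $\max_i(|X_i+m_i|-b_i)$ with normal $X$, for which $\ell^2=\max_i\Var X_i$.

\begin{proof}
\emph{Upper bound.} Fix $t>0$ and put $\delta=1/(t^2L)$. Consider a one-way model in which the variance under each test treatment is $\delta^2/v$ times the variance under the control. The proportions $r_0,\ldots,r_v$ give the matrix $J/r_0+\diag(\delta^2/(vr_i))$. The function $r\mapsto\log(1/r_0+\delta^2/(vr))$ is convex, so $G$ is minimized at $r_1=\ldots=r_v$, where it equals $1/r_0+\delta^2/(1-r_0)$. The $R$-optimal design thus has $r_0=1/(1+\delta)$ and $V=(1+\delta)(J+\delta I)$. By Lemma~\ref{lBasic},
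$$W(V)\geq W(\delta I)=\delta c_v^2\sim L/(t^2\omega^2).$$
The design with $r_0=1/2$ and $r_i=1/(2v)$ has $V'=2(J+\delta^2I)$. Its largest absolute error is distributed as $\sqrt2\max_i|Z_0+\delta Z_i|$, which is at most $\sqrt2(|Z_0|+\delta\max_i|Z_i|)$. The last variable tends to $(\sqrt2/t)(t|Z_0|+1/t)$ in probability. Therefore $\limsup W(V')\leq2Q_\alpha^2(t)/t^2$, and the best choice of $t$ gives $\limsup Le_v\leq2\omega^2\kappa(\alpha)$.

\emph{Lower bound.} Fix $0<\eta<(1-\alpha)/2$, and put $\epsilon=\eta/\sqrt{2\log(4/\eta)}<\eta$ and $\kappa'=\kappa(\alpha+\eta)$. Below, $K$ denotes constants that depend only on $\alpha$ and $\nu$. The constant $K_\eta$ and the $o(1)$ terms may also depend on $\eta$, but not on the designs, the half-widths or the index $i$.

Let $V$ belong to an $R$-optimal design and $V'$ to a competitor, and let $a$ be valid for $V'$. We will construct valid half-widths for $V$. By Lemma~\ref{lBasic}(i), we may rescale the parameters so that all $V_{ii}=1$. With $y_i=(V''_{ii})^{1/2}$, relations \eqref{eEquiv} and \eqref{eCS} give
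\begin{equation}\label{eY}
\frac1v\sum_iy_i\leq1\quad\text{and}\quad a_iy_i\geq c_1(V'_{ii}V''_{ii})^{1/2}\geq c_1 .
\end{equation}
Let $u_j$ be the columns of $U$ in \eqref{eReflect}, and define
$$X^+=\sum_{\lambda_j\geq\epsilon}u_jZ_j,\qquad X^-=\sum_{\lambda_j<\epsilon}u_jZ_j,$$
$$A=\sum_{\lambda_j\geq\epsilon}\lambda_ju_jZ_j,\qquad B=\sum_{\lambda_j<\epsilon}\lambda_ju_jZ_j,\qquad C=\sum_{\lambda_j<\epsilon}\lambda_j^{-1}u_jZ_j .$$
Then $X=X^++X^-\sim N(0,V)$ and $A+B\sim N(0,V')$. Moreover, $A$ and $B$ are independent, $\Var X_i^\pm\leq1$ and $\Var B_i\leq\epsilon^2$. Put $p_i^2=\Var A_i$ and $k_i^2=\Var C_i\leq y_i^2$.

\emph{Step 1: the width left for $B$.} Let $h_i$ be the largest $h\geq0$ such that
$$\Prob(|A_i|+h\leq a_iS)\geq1-\alpha-\eta .$$
It exists because $p_i^2\leq V'_{ii}$, so that $h=0$ qualifies. We have
\begin{equation}\label{eH}
h_i\leq Ka_i\quad\text{and}\quad p_ih_i\leq a_i^2/\kappa'.
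\end{equation}
The first inequality follows from $\Prob(h_i\leq a_iS)\geq(1-\alpha)/2$. For the second, if $p_ih_i>0$, write $p_i|Z_0|+h_i=\sqrt{p_ih_i}\,(t|Z_0|+1/t)$ with $t=\sqrt{p_i/h_i}$, which shows that $a_i\geq\sqrt{p_ih_i}\,Q_{\alpha+\eta}(t)$.

Let $F_\pm=\max_i(|B_i\pm A_i|-a_iS)$. Given $A$ and $S$, both are $\epsilon$-Lipschitz, and they have the same conditional mean because $B$ is symmetric. By \eqref{eConc}, $\Prob(F_->F_++2\eta)\leq2e^{-\eta^2/(2\epsilon^2)}=\eta/2$. Since $\Prob(F_+\leq0)\geq1-\alpha$, the event
$$\{\max(F_+,F_-)\leq2\eta\}=\{|A_i|+|B_i|-2\eta\leq a_iS\text{ for all }i\}$$
has probability at least $1-\alpha-\eta/2$. Whenever $|B_i|-2\eta>h_i$ for some $i$, the conditional probability of this event given $B$ is less than $1-\alpha-\eta$. Hence $\max_i(|B_i|-h_i-2\eta)\leq0$ with probability at least $\eta/2$. By \eqref{eConc}, the mean of this maximum is at most $\epsilon\sqrt{2\log(2/\eta)}\leq\eta$. With $H_i=h_i+3\eta$, we obtain
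\begin{equation}\label{eB}
\E\max_i(|B_i|-H_i)\leq0 .
\end{equation}

\emph{Step 2: a rectangle for $X^-$.} Put $T_i=Lk_i+1$. As $\sum_ik_i\leq v$ by \eqref{eY},
\begin{equation}\label{eC}
\E\max_i(|C_i|-T_i)\leq\sum_ik_i\,\E(|Z_0|-L)_+-1\leq2v\varphi(L)-1<0 .
\end{equation}
For $t>0$, consider the convex function $M_t(x)=\max_i\{|x_i|-(H_i/t+tT_i)/2\}$. Because $(\lambda_j/t+t/\lambda_j)/2\geq1$, the vector $(B/t+tC)/2$ is distributed as $X^-$ plus an independent centered normal vector. Jensen's inequality, \eqref{eB} and \eqref{eC} give
$$\E M_t(X^-)\leq\E M_t\big((B/t+tC)/2\big)\leq0 .$$
Therefore $\Prob(M_t(X^-)>L^{1/4})\leq e^{-\sqrt L/2}$. We apply this simultaneously to the $O(\log L)$ values $t=(1+\eta)^l\eta/L$, $l=0,1,\ldots$, that do not exceed $2L$.

If $H_iT_i\leq4L^2$, then $\sqrt{H_i/T_i}\in[\eta/L,2L]$, since $H_i\geq3\eta$ and $T_i\geq1$. One of the selected values of $t$ then satisfies $(H_i/t+tT_i)/2\leq(1+\eta)\sqrt{H_iT_i}$. For the remaining indices, we use $\Prob(\max_i|X_i^-|>2L)\leq v^{-3}$. Thus, with probability $1-o(1)$,
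\begin{equation}\label{eXminus}
|X_i^-|\leq(1+\eta)\sqrt{H_iT_i}+L^{1/4}\quad\text{for all }i.
\end{equation}

\emph{Step 3: a rectangle for $X$.} Choose $K$ with $\Prob(S>K)\leq(1-\alpha)/2$. The covariance matrix of $X^+$ is at most $V'/\epsilon^2$. By Anderson's inequality, $\max_i(|X_i^+|-Ka_i/\epsilon)\leq0$ with probability at least $(1-\alpha)/2$. By \eqref{eConc}, this maximum is at most $L^{1/4}$ with probability $1-o(1)$. In \eqref{eXminus}, we have $\sqrt{H_iT_i}\leq\sqrt{LH_ik_i}+\sqrt{H_i}$ and $\sqrt{H_i}\leq1+H_i\leq3+Ka_i$. Altogether, with probability $1-o(1)$,
$$|X_i|\leq w_i:=(1+\eta)\sqrt{LH_ik_i}+K_\eta(a_i+L^{1/4})\quad\text{for all }i.$$
Since $\Prob(S\geq\omega/(1+\eta))>1-\alpha$, the half-widths $(1+\eta)w_i/\omega$ are valid for $V$ when $v$ is large.

\emph{Step 4: the volume.} The Cauchy--Schwarz inequality gives $\Var X_i^+\leq p_i\sqrt{y_i^2-k_i^2}$. Also, $\Var X_i^-\leq\min\{1,\epsilon^2y_i^2\}\leq\eta y_i$. These two variances sum to one. Multiplying by $h_ik_i$, and using \eqref{eH} together with $k_i\sqrt{y_i^2-k_i^2}\leq y_i^2/2$, we get
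$$h_ik_i\leq\frac{a_i^2y_i^2}{2\kappa'}+K\eta a_iy_i^2 .$$
Now $H_ik_i\leq h_ik_i+3\eta y_i$, and $1\leq a_iy_i/c_1$ by \eqref{eY}. It follows that
$$H_ik_i\leq a_i^2y_i^2b_i^2,\quad\text{where}\quad b_i=\Big(\frac1{2\kappa'}+K\eta y_i\Big)^{1/2}.$$
Similarly, $K_\eta(a_i+L^{1/4})\leq o(1)\sqrt L\,a_i(1+y_i)$. As $b_i\geq(2\kappa')^{-1/2}$, we conclude that
$$w_i\leq(1+\eta)\sqrt L\,a_i\,(y_i+o(1))\,(b_i+o(1)).$$
We bound the geometric means of the last two factors by their arithmetic means and apply \eqref{eY}. Taking the infimum over valid $a$ yields
$$W(V)\leq(1+\eta)^4\,\frac{L}{\omega^2}\Big(\frac1{2\kappa'}+K\eta+o(1)\Big)W(V').$$
Letting $v\to\infty$ and then $\eta\to0$, we obtain $\liminf Le_v\geq2\omega^2\kappa(\alpha)$.
\end{proof}

In the extremal models, the $R$-optimal design assigns almost all trials to the control. It is beaten by the allocation of one half of the trials to the control, which is the allocation that \cite{Rosa} found to be $E$-optimal for equal variances.

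The criterion $W$ allows a different critical value for each interval, and this freedom is needed for Theorem~\ref{tRoot}. To see this, let $W_0(V)$ be defined as $W(V)$, but with $a_i=c\sqrt{V_{ii}}$ for a common $c$. Then $c_1^2G\leq W_0\leq c_v^2G$, so \eqref{eTrivial} also holds for $W_0$.

\begin{proposition}\label{pCommon}
If $W$ is replaced by $W_0$, then the worst-case efficiency of an $R$-optimal design in a convex class is $(1+o(1))c_1^2/c_v^2$ as $v\to\infty$.
\end{proposition}

\begin{proof}
Let $v$ be large and let $\mathcal I\subseteq\{2,\ldots,v\}$ have $k=\lfloor v/L^7\rfloor$ elements. Let $V$ be the covariance matrix of $X_1=Z_1$, $X_i=Z_1+b_iZ_i$ ($i\geq2$), where $b_i=L$ for $i\in\mathcal I$ and $b_i=L^{-2}$ otherwise. Let $V'$ be $1+1/L$ times the covariance matrix obtained when all $b_i=L^{-2}$. Then $(1+1/L)V''_{ii}/V_{ii}$ equals one for $i\notin\mathcal I$, and it is at most $L^6$ for $i\in\mathcal I$. Hence \eqref{eEquiv} holds. As this condition is linear in $(V')^{-1}$, the matrix $V^{-1}$ is $R$-optimal on the segment of information matrices joining $V^{-1}$ and $(V')^{-1}$.

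We have $W_0(V')\to c_1^2$, since $L^{-2}\max_i|Z_i|\to0$ in probability. On the other hand, $G(V)\geq1$, and the correlation matrix of $(X_i)_{i\in\mathcal I}$ is at least $L^2/(1+L^2)$ times the identity. Thus $W_0(V)\geq(1-o(1))c_k^2\sim c_v^2$.
\end{proof}

\section{Treatment-control comparisons}\label{sBlock}

We now return to model \eqref{eModel}. Let $\bar N(\xi)$ be the average of $PN(\xi)P^T$ over all $v\times v$ permutation matrices $P$. Lemmas~\ref{lBasic}(i) and~\ref{lConvex}(ii) give
\begin{equation}\label{eSym}
W(V(\xi))\geq W(\bar N^{-1}(\xi)).
\end{equation}
The matrix $\bar N(\xi)$ is completely symmetric with non-positive off-diagonal elements. Its inverse is therefore a multiple of $\Gamma_\rho=(1-\rho)I+\rho J$ for some $0\leq\rho<1$. By Lemma~\ref{lConvex}(iii), $W(\Gamma_\rho)=c^2(\rho)$, where $c(\rho)$ is Dunnett's two-sided critical value.

The first part of the following lemma is a strict form of a result of \cite{Sidak68}. We include its proof because the formulas are used later.

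\begin{lemma}\label{lCompare}
\begin{itemize}
\item[(i)] $c'(\rho)<0$ for $0<\rho<1$.
\item[(ii)] Let $V=t\Gamma_\rho$ and $V'=t'\Gamma_{\rho'}$, where $0<t\leq t'$ and $\rho,\rho'\in[0,1)$. Then
$$W(V')/W(V)\geq\min\{1,(\det V'/\det V)^{1/v}\}.$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $X_i=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_i$ and $P(c,\rho)=\Prob(\max_i|X_i|\leq c)$. Let $f(x_1,x_2)$ be the integral of the density of $X$ over $x_3,\ldots,x_v\in[-c,c]$. The derivative of a normal density with respect to the covariance of $X_i$ and $X_j$ is its mixed derivative in $x_i$ and $x_j$ (\cite{Plackett}). By symmetry,
\begin{equation}\label{eDeriv}
\frac{\partial P}{\partial\rho}=v(v-1)\big(f(c,c)-f(c,-c)\big),\qquad
\frac{\partial P}{\partial c}=2v\int_{-c}^cf(c,x)\,dx .
\end{equation}
Let $g$ be the conditional density of $X_1$ given $Z_0$. Changing the sign of $Z_0$ interchanges $g(c)$ and $g(-c)$, and so
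$$f(c,c)-f(c,-c)=\frac12\,\E\Big[(g(c)-g(-c))^2\Big(\int_{-c}^cg\Big)^{v-2}\Big]>0.$$
Both derivatives in \eqref{eDeriv} are thus positive, and they are bounded in $c$, locally uniformly in $\rho$. The claim follows by implicit differentiation of $\E P(cS,\rho)=1-\alpha$.

(ii) If $\rho'\leq\rho$, then $W(V')\geq W(V)$ by (i). For $\rho'>\rho$, consider
$$\psi(y)=\log W\big(I+(e^y-1)J/v\big)-y/v .$$
The function $\psi$ is convex by Lemma~\ref{lConvex}(i), and it has its minimum at $y=0$ by Lemma~\ref{lBasic}(ii). Hence it is nondecreasing for $y\geq0$. Substituting $e^y=(1+(v-1)\rho)/(1-\rho)$, we see that the scale-free ratio $W(\Gamma_\rho)/(\det\Gamma_\rho)^{1/v}$ is nondecreasing in $\rho$, which is the required inequality.
\end{proof}

\subsection{Approximate designs}

For $0<x<1$ and any block proportions $s_k$, let $\xi_x$ be the product design with $\xi_x(0,k)=xs_k$ and $\xi_x(i,k)=(1-x)s_k/v$ for $i>0$. From \eqref{eInfMat},
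\begin{equation}\label{eProduct}
V(\xi_x)=\frac1xJ+\frac v{1-x}I\quad\text{and}\quad\det N(\xi_x)=x\Big(\frac{1-x}v\Big)^v .
\end{equation}
The $A$-optimal approximate designs are $\xi^*=\xi_{x^*}$ with $x^*=1/(\sqrt v+1)$, and they are $R$-optimal by Theorem~5 of \cite{Rosa}. The determinant in \eqref{eProduct} is largest at $x=1/(v+1)$, and the $D$-efficiency of $\xi^*$ relative to that design is
$$D_v=\frac{v+1}{v+\sqrt v}\Big(\frac{v+1}{\sqrt v+1}\Big)^{1/v}.$$

\begin{theorem}\label{tBlock}
Let $\xi^*$ be an $A$-optimal approximate block design for comparing $v\geq2$ test treatments with a control. Its efficiency among all approximate block designs has the following properties.
\begin{itemize}
\item[(i)] $D_v\leq\eff(\xi^*)<1$ for all $\alpha$ and $\nu$, and $\eff(\xi^*)\to D_v$ as $\alpha\to1$.
\item[(ii)] The infimum of $\eff(\xi^*)$ over all $v$, $\alpha$ and $\nu$ is $D_{17}=0.9175\ldots$.
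\item[(iii)] If $\nu=\infty$ and $\alpha\leq0.05$, then $\eff(\xi^*)>0.99$ for every $v$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\xi$ be an approximate block design, let $x=r_0$, and let $z=\sum_kz_k$. By the Cauchy--Schwarz inequality, $\sum_kz_kz_k^T/s_k\succeq zz^T$, and the average of $Pzz^TP^T$ over all permutations is at least $((1-x)/v)^2J$. Hence $\bar N(\xi)\preceq N(\xi_x)$. By \eqref{eSym}, it suffices to compare $\xi^*$ with the designs $\xi_x$.

The diagonal element of $V(\xi_x)$ is smallest at $x^*$, so Lemma~\ref{lCompare}(ii) gives $\eff(\xi^*)\geq D_v$. Next,
$$W(V(\xi_x))=\Big(\frac1x+\frac v{1-x}\Big)\,c^2\Big(\frac{1-x}{1-x+vx}\Big).$$
At $x^*$, the first factor has zero derivative, while the second has a positive derivative by Lemma~\ref{lCompare}(i). A slightly smaller share of the control is therefore strictly better, and $\eff(\xi^*)<1$.

Finally, as $a\to0$, the coverage probability of the common half-width $a$ is asymptotic to $(2a)^v(2\pi)^{-v/2}(\det V)^{-1/2}\,\E S^v$, by dominated convergence. For completely symmetric $V$ and $V'$, it follows that $W(V')/W(V)\to(\det V'/\det V)^{1/v}$ as $\alpha\to1$. The competitor $\xi_{1/(v+1)}$ then gives the stated limit.

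(ii) Regard $\log D_v$ as a function of $u=\sqrt v\geq1$. Its derivative is $k(u)/u^3$, where
$$k(u)=\frac{u(u-1)}{u+1}-2\log\frac{u^2+1}{u+1},\qquad
k'(u)=\frac{(u^2+2u-1)(u^2-2u-1)}{(u+1)^2(u^2+1)}.$$
Thus $k$ starts from $k(1)=0$, decreases, and then increases to infinity. Consequently, $D_v$ first decreases and then increases. The values $D_{16}\approx0.91756$, $D_{17}\approx0.91752$ and $D_{18}\approx0.91756$ locate its minimum over the integers.

(iii) The correlation under $\xi^*$ is $\rho=x^*\leq\sqrt2-1$. Put $c=c(\rho)$ and $\beta=-2c'(\rho)/c>0$. We bound $c$ from below, then $\beta$ from above, and then use convexity. The standard bivariate normal density with correlation $r$ satisfies
\begin{equation}\label{eBiv}
\varphi_r(t,t)=\varphi^2(t)(1-r^2)^{-1/2}e^{t^2r/(1+r)}.
\end{equation}

Define $b>0$ by $v\varphi(b)/b=0.045$. Since $\varphi(2)>0.045$, we have $b>2$. Hence
$$b^2<2\log v-2\log(0.09\sqrt{2\pi})<2\log v+3<1.5(\sqrt v+2).$$
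As $\rho/(1+\rho)=1/(\sqrt v+2)$, this gives $e^{b^2\rho/(1+\rho)}<e^{1.5}<4.49$. Let $X\sim N(0,\Gamma_\rho)$. The standard bounds $\varphi(b)b/(1+b^2)\leq\Phi(-b)\leq\varphi(b)/b$ show that $\sum_i\Prob(|X_i|>b)\geq0.072$. By Plackett's identity,
$$\begin{aligned}
\Prob(|X_1|>b,|X_2|>b)&\leq4\Phi^2(-b)+2\int_0^\rho\varphi_r(b,b)\,dr\\
&\leq\frac{\varphi^2(b)}{b^2}\,(4+2\cdot2.2\cdot3.49)<20\Big(\frac{0.045}v\Big)^2,
\end{aligned}$$
where we substituted $u=r/(1+r)$ and used $(1+r)^2(1-r^2)^{-1/2}<2.2$ on $[0,\rho]$. The second Bonferroni inequality yields $\Prob(\max_i|X_i|>b)\geq0.072-10\cdot0.045^2>0.05$. Therefore $c>b$.

In \eqref{eDeriv}, $f(c,x)$ is $\varphi_\rho(c,x)$ times the conditional probability of $\max_{i\geq3}|X_i|\leq c$ given $X_1=c$ and $X_2=x$. The conditional mean of $(X_3,\ldots,X_v)$ is proportional to $c+x$. By the theorem of \cite{Anderson} on shifts, this probability is smallest over $x\in[-c,c]$ at $x=c$. Hence \eqref{eDeriv} and \eqref{eBiv} give
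$$\beta\leq\frac{(v-1)\varphi_\rho(c,c)}{c\int_{-c}^c\varphi_\rho(c,x)\,dx}
=\frac{v-1}{\sqrt{1-\rho^2}}\cdot\frac{\varphi(c)e^{c^2\rho/(1+\rho)}}{c}\cdot\frac1{\Prob(|X_2|\leq c\mid X_1=c)}.$$
The first factor is at most $v$, because $\rho^2\leq1/v$. The second decreases in $c$, so it is at most $4.49\,\varphi(b)/b$. The probability in the third is at least $\Phi(1.28)-\Phi(-2)>0.87$, because $c>2$ and $\rho\leq\sqrt2-1$. Thus $\beta<0.24$.

By Lemma~\ref{lConvex}(i), the function
$$\log W(e^{y_0}J+e^{y_1}I)=\log(e^{y_0}+e^{y_1})+2\log c\Big(\frac{e^{y_0}}{e^{y_0}+e^{y_1}}\Big)$$
is convex in $(y_0,y_1)$. At the point corresponding to $\xi^*$, its gradient is $(w,1-w)$, where $w=\rho-\beta\rho(1-\rho)\in(0,\rho)$. Therefore, for every $x$,
$$\log\frac{W(V(\xi_x))}{W(V(\xi^*))}\geq w\log\frac\rho x+(1-w)\log\frac{1-\rho}{1-x}\geq-\Delta(w),$$
where $\Delta(t)=t\log(t/\rho)+(1-t)\log((1-t)/(1-\rho))$. We have $\Delta(\rho)=\Delta'(\rho)=0$ and $\Delta''(t)\leq1/(w(1-w))$ on $[w,\rho]$. Hence
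$$\Delta(w)\leq\frac{(\rho-w)^2}{2w(1-w)}\leq\frac{\beta^2\rho(1-\rho)}{2(1-\beta)}\leq\frac{0.24^2}{8\cdot0.76}<0.01,$$
and $\eff(\xi^*)\geq e^{-0.01}>0.99$.
\end{proof}

The strict inequality in part (i) agrees with the allocations of \cite{BechhoferNocturne} for known variance. The lower bounds hold for all $v$ and against all competitors, including unbalanced designs with intervals of unequal widths.

\subsection{Exact designs}

The class $D(v,d,q1_d)$ need not be convex, but Lemma~\ref{lCompare} still applies. All its feasible designs have the same error degrees of freedom. The $A$-optimal BTIB designs $\xi^*$ of Theorem~2.2 of \cite{MajumdarNotz} have completely symmetric information matrices and satisfy
\begin{equation}\label{eMN}
\tr\,N^{-1}(\xi^*)\leq\tr\,\bar N^{-1}(\xi)\quad\text{for all feasible }\xi\in D(v,d,q1_d).
\end{equation}
This is the property from which \cite{Rosa} derived their $R$-optimality in his Theorem~6.

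\begin{theorem}\label{tExact}
Let $\xi^*\in D(v,d,q1_d)$ have a completely symmetric information matrix and satisfy \eqref{eMN}. Then, for all $\alpha$ and $\nu$, its efficiency in $D(v,d,q1_d)$ satisfies
$$\eff(\xi^*)\geq\frac{v}{d(q-1)}\big((v+1)\det N(\xi^*)\big)^{1/v}.$$
\end{theorem}

\begin{proof}
Let $\xi\in D(v,d,q1_d)$ be feasible, and let $\bar M$ be its $(v+1)\times(v+1)$ information matrix for all treatments, averaged over the permutations of the test treatments. The matrix $\bar M$ is non-negative definite with zero row sums, and its trace is $dq-\sum_{i,k}\xi^2(i,k)/q\leq d(q-1)$. Its cofactor $\det\bar N(\xi)$ is the product of its $v$ non-zero eigenvalues divided by $v+1$. Hence
$$\det\bar N(\xi)\leq\frac1{v+1}\Big(\frac{d(q-1)}v\Big)^v .$$
For $\xi=\xi^*$, this shows that the claimed bound is at most one. The theorem now follows from \eqref{eSym}, \eqref{eMN} and Lemma~\ref{lCompare}(ii).
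\end{proof}

For example, add the control to each line of the affine plane of order three. The resulting design in $D(9,12,4\cdot1_{12})$ belongs to the class of Majumdar and Notz (see \cite{HedayatMajumdar}), and $N(\xi^*)=(13I-J)/4$. At every confidence level, its efficiency is at least $(10\cdot(13/4)^8)^{1/9}/4>0.92$.

\section{Discussion}

Using the Bonferroni inequality in the analysis of $v$ parameters can cost a factor of order $\log v$ in the number of trials. We showed that using it only to choose an approximate design costs at most a factor of order $\sqrt{\log v}$, and we found the sharp constant. For known variance, the bound $c_1/c_v$ of Theorem~\ref{tRoot} is asymptotically one eighth of the true worst case. The asymptotic formula is informative only for extremely large $v$, and the exact value of $e_v$ for a fixed $v$ remains open. For a particular design, the bound $c_*^2/c_v^2$ is often the more useful one. It certifies that if the correlations of the $R$-optimal design do little to shrink its own rectangle, then no other design can do much better.

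For treatment-control comparisons in model \eqref{eModel}, our results give the recommendation of \cite{Rosa} a quantitative form. No approximate design saves more than $8.25\%$ of the trials of the $A$-optimal one. For known variance and levels of at least $95\%$, none saves as much as $1\%$. The smallest rectangle of each design $\xi^*$ in Section~\ref{sBlock} is Dunnett's usual one. The lower bounds of that section therefore remain true if all designs must use a common width or a common critical value. They do depend on the equality of variances: with a sufficiently noisy control, treatment-control comparisons are asymptotically the least favorable problem for $R$-optimality among all linear models.

\end{document}
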